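\documentclass{article}
\usepackage{amssymb,amsthm,amsmath}

\newtheorem{theo}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
\renewcommand{\rho}{\varrho}
\newcommand\R{{\mathbb R}}
\newcommand\Z{{\mathbb Z}}
\newcommand\Q{{\mathbb Q}}

\begin{document}
\title{Fictitious Play in $3\times 3$ Games: which games have an abundance of periodic play}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Van Strien and Sparrow showed that, near a one-parameter family of $3\times3$ games extending Shapley's example, fictitious play has infinitely many cycles of the same essential period. We determine, up to a set of measure zero, all $3\times 3$ games with this property. The matching pennies subgames must form a cycle which carries no Nash equilibrium, and two numbers attached to this cycle must lie on opposite sides of $1$. The second condition is automatic for zero-sum games and for cycles of length six, but not for cycles of length four. In particular, the property holds for \emph{every} game whose payoffs are ordered as in the original family. We also find the asymptotic number of cyclic plays and the exact range in which dithering times can be prescribed, and we show that the starting points of orbits which dither forever form a set of full Hausdorff dimension.
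\end{abstract}

\section{Introduction}

This paper asks which games give rise to the dithering found by van Strien and Sparrow \cite{vSS}. Let $A=(a_{ij})$ and $B=(b_{ij})$ be the $3\times3$ payoff matrices of the row player $A$ and the column player $B$, and let $\Sigma$ be the four-dimensional set of pairs $(p,q)$ of mixed strategies. Fictitious play is the differential inclusion
\begin{equation}\label{eq:fp}
\frac{dp}{ds}\in\frac1s\,(BR_A(q)-p),\qquad \frac{dq}{ds}\in\frac1s\,(BR_B(p)-q),\qquad s\ge1,
\end{equation}
where $BR_A$ and $BR_B$ are the sets of best responses. In the time $\log s$ it is autonomous, and the words `periodic orbit' refer to this time. The results of \cite{vSS} concern the games
$$
A_\beta=\begin{pmatrix}1&0&\beta\\ \beta&1&0\\0&\beta&1\end{pmatrix},\qquad
B_\beta=\begin{pmatrix}-\beta&1&0\\0&-\beta&1\\1&0&-\beta\end{pmatrix},\qquad 0<\beta<1,
$$
introduced in \cite{SSH}, and their sufficiently small perturbations.

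Let $V=\R^3/\R(1,1,1)$, let $a_j\in V$ be the $j$-th column of $A$, and let $b_i\in V$ be the $i$-th row of $B$. All our games are \emph{nondegenerate}, in the following sense:
\begin{itemize}
\item[(N1)] each $a_j$ and each $b_i$ has three distinct entries;
\item[(N2)] any two of the $a_j$ are linearly independent in $V$, and so are any two of the $b_i$.
\end{itemize}

A solution of (\ref{eq:fp}), on a finite or infinite time interval, is \emph{regular} if the players are never indifferent simultaneously and neither ever has three pure best responses. Its \emph{play} is the sequence of pure profiles $(i,j)$ which it aims for. A \emph{cyclic play} is an infinite periodic sequence, taken up to shift, which is the play of a regular orbit. Its \emph{period} is its least period.

A \emph{block} is a string of consecutive profiles in which each player uses at most two strategies. The \emph{essential period} of a cyclic play is the least number $d$ of blocks into which one period, read cyclically, can be cut. We say that a game has an \emph{abundance of periodic play} if infinitely many cyclic plays have the same essential period. (In \cite{vSS} one counts instead the `decisive' steps, at which the last four profiles do not form a block. For $d\ge2$ their number lies between $d$ and $3d$, so the notion of abundance is the same.)

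\subsection{Abundance of Periodic Play for Cyclically Ordered Games}

Call a game \emph{cyclically ordered} if, with indices modulo $3$,
\begin{equation}\label{eq:order}
a_{jj}>a_{j+1,j}>a_{j+2,j}\quad\mbox{and}\quad b_{i,i+1}>b_{i,i+2}>b_{ii}\qquad\mbox{for all }i,j.
\end{equation}
These are the preferences of $(A_\beta,B_\beta)$. Such a game is nondegenerate, because parallel vectors in $V$ have the same or opposite orderings. We shall see that it has a unique completely mixed equilibrium $E$. The number $\rho>0$ below is an explicit rational function of the payoffs, given in (\ref{eq:rho}).

\begin{theo}[The order of the payoffs forces an abundance of periodic play]\label{thm:order}
Take any cyclically ordered game, and let $\Pi(d,N)$ be the number of cyclic plays with essential period $d$ and period at most $N$. If $d$ is not a multiple of $6$, then $\Pi(d,N)$ is bounded in $N$. For each $n\ge1$,
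$$\Pi(6n,N)\sim c_nN^{6n}\qquad\mbox{as }N\to\infty,$$
where $c_n>0$ is given by Theorem~\ref{thm:count}. Moreover,
\begin{itemize}
\item if $\rho<1$, all but finitely many of these cyclic plays are played only by orbits which reach $E$ in finite time;
\item if $\rho>1$, all but $o(N^{6n})$ of them are played by periodic orbits.
\end{itemize}
\end{theo}

For $(A_\beta,B_\beta)$ we have $\rho=\big((1+\beta)(1+2\beta)/(4-\beta^2)\big)^3$, which crosses $1$ at the threshold $\beta=(\sqrt5-1)/2$ of \cite{vSS}. Theorems 1.1 and 1.4 of that paper give infinitely many cyclic plays for each $n$, for games near this family. Theorem~\ref{thm:order} removes the restriction to a neighbourhood and counts the cycles.

\subsection{Which Games Have an Abundance of Periodic Play}

Following Ostrovski and van Strien \cite{OvS}, we call a $2\times2$ subgame $(I,J)$ without a pure equilibrium a \emph{short loop}. Its preferences are those of matching pennies, and it has a unique equilibrium. Form the graph whose six vertices are the pairs of rows and the pairs of columns, and join $I$ to $J$ when $(I,J)$ is a short loop. A \emph{jitter cycle} is a cycle in this graph such that none of the equilibria of its loops is a Nash equilibrium of the whole game.

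A game has at most one jitter cycle. Its length $L$ is $4$ or $6$, and it has a natural direction (Proposition~\ref{prop:cycle}). We write its loops in order as $e_k$, with $k$ taken modulo $L$. To the passage from $e_{k-1}$ to $e_k$ we attach, in (\ref{eq:lambda}), two numbers $0<\lambda_k\le\mu_k$. They are computed by following three specified orbits of a $2\times3$ subgame through finitely many switches. Put
$$\lambda=\lambda_1\cdots\lambda_L,\qquad \mu=\mu_1\cdots\mu_L .$$
The cycle is \emph{balanced} if $\lambda<1<\mu$ and $\lambda_k<\mu_k$ for each $k$. Having a balanced jitter cycle is an open condition on the payoffs.

\begin{theo}[Classification]\label{thm:class}
For Lebesgue almost every $3\times3$ game the following are equivalent:
\begin{itemize}
\item[(a)] the game has an abundance of periodic play;
\item[(b)] it has a jitter cycle with $\lambda<1<\mu$;
\item[(c)] it has a balanced jitter cycle.
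\end{itemize}
Moreover,
\begin{itemize}
\item a game has a jitter cycle of length $6$ if and only if it is cyclically ordered after renumbering the strategies, and such a cycle is always balanced;
\item among games with a jitter cycle of length $4$, a nonempty open set has an abundance of periodic play, and another nonempty open set does not.
\end{itemize}
\end{theo}

For zero-sum games the numbers $\lambda$ and $\mu$ need not be computed.

\begin{theo}[Zero-sum games]\label{thm:zero}
Almost every $3\times3$ zero-sum game has an abundance of periodic play if and only if it has a completely mixed equilibrium and its graph of short loops contains a cycle. In every nondegenerate zero-sum game with these two properties, the cycle is a balanced jitter cycle.
\end{theo}

Van Strien \cite{vS} described random-walk behaviour, based on \cite{vSS}, for an open set of the Hamiltonian systems associated to zero-sum games. The possible transition diagrams of $3\times3$ zero-sum games with a unique, interior equilibrium are listed in \cite{OvS}. By Theorem~\ref{thm:zero}, abundance can almost always be read off from the diagram.

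\subsection{The Extent of Dithering Behaviour}

Fix a sufficiently large integer $K\ge10$, depending only on the game. A \emph{leg} of a play is a maximal block with at least $K$ profiles. An infinite play \emph{follows the cycle} if its legs lie in the loops $e_k$ in turn, with fewer than $K$ profiles between consecutive legs.

\begin{theo}[The possible dithering sequences]\label{thm:dither}
Suppose that the game has a balanced jitter cycle, and choose compact sets $W_k\subset(\lambda_k,\mu_k)$ for $k$ modulo $L$. There are constants $l^*$ and $C$ with the following properties.
\begin{itemize}
\item For each sequence $l_0,l_1,\ldots\ge l^*$ with $l_k/l_{k-1}\in W_k$, some regular orbit follows the cycle with its $k$-th leg in $e_k$ and of length within $C$ of $l_k$, for all $k\ge1$.
\item In any infinite play, a leg in $e_{k-1}$ of length $l\ge l^*$ which does not begin the play is followed by a leg in $e_k$ of length between $\lambda_kl-C$ and $\mu_kl+C$.
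\end{itemize}
\end{theo}

So the intervals $(\lambda_k,\mu_k)$ cannot be enlarged. Theorem 1.2 of \cite{vSS} prescribes the total length of pairs of legs, with ratios in an unspecified interval around $1$.

\begin{theo}[The number of cyclic plays]\label{thm:count}
Suppose that the game has a balanced jitter cycle. Let $n\ge 1$, $d=nL$ and
$$\Omega_n=\Big\{\zeta\in(0,\infty)^{\Z/d\Z}\;;\ \sum\zeta_k<1\mbox{ and }\lambda_k<\zeta_k/\zeta_{k-1}<\mu_k\mbox{ for all }k\Big\}.$$
This is a nonempty open set. The number of cyclic plays of period at most $N$ which follow the cycle with $d$ legs per period is asymptotic to
$$\frac{\operatorname{vol}\Omega_n}{n}\,\Big(\frac N2\Big)^{d}\qquad\mbox{as }N\to\infty .$$
\end{theo}

\subsection{The Size of the Dithering Set}

The equilibrium $E$ and the number $\rho$ are defined for every game with a jitter cycle.

\begin{theo}[Full dimension]\label{thm:dim}
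Suppose that the game has a balanced jitter cycle. Then there is a set $X\subset\Sigma$ of Hausdorff dimension $4$ whose orbits are regular and follow the cycle. Moreover,
\begin{itemize}
\item if $\rho<1$, all these orbits reach $E$ in finite time;
\item if $\rho>1$, none of them converges to $E$.
\end{itemize}
\end{theo}

Krishna and Sj\"ostr\"om \cite{KS} proved that, in a generic game, no open set of orbits converges cyclically to an equilibrium in which both players use more than two strategies. Theorem~\ref{thm:dim} shows that, if the play need not be cyclic, the set of points which reach such an equilibrium in finite time can robustly have full dimension. This is new already for $(A_\beta,B_\beta)$ with $\beta<(\sqrt5-1)/2$.

\subsection{The idea of the proof and its relation to earlier work}

Three ideas come from \cite{vSS}: dithering orbits move on cones over quadrilaterals; the number of turns is inversely proportional to the size of the quadrilateral; and orbits can be constructed by solving a fixed point problem for the angles. In that paper the passage between legs is computed to first order, by computer algebra, for $(A_\beta,B_\beta)$.

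We treat this passage for an arbitrary game, as a scattering problem in a $2\times3$ subgame. This gives an exact transition map, governed by a function $g$ on the circle with at most three affine pieces. For cyclically ordered games, $\rho$ splits into factors each of which lies inside the range of the corresponding $g$. For zero-sum games we use conservation of area instead. For the converse we must exclude accidental connections between different short loops. We do this by substituting, in the corresponding algebraic identities, a game in which all profiles have the same velocity.

Linear return maps for fictitious play go back to Rosenm\"uller \cite{R} and to \cite{KS}. We use them in payoff coordinates, as do Biggar and Papadimitriou \cite{BP}. That each switch is an improvement is due to Monderer and Sela \cite{MS}, and the reduction of $2\times n$ games to the plane is due to Berger \cite{Berger}. Shapley \cite{Shapley} and \cite{BP} give conditions on the order of the payoffs which force one \emph{stable} cycle. Theorem~\ref{thm:order} is a result of this kind for infinitely many cycles.

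\section{Basic results on short loops}\label{sec:basic}

Positive constants $c$, $C$, and those implied by $O(\cdot)$, may change from line to line. In this section and the next they depend only on the game.

\subsection{Payoff coordinates}

Put $x=sAq\in V$ and $y=s\,pB\in V$. Then (\ref{eq:fp}) gives
\begin{equation}\label{eq:pay}
x'\in\operatorname{conv}\{a_j\,;\ y_j\mbox{ maximal}\},\qquad y'\in\operatorname{conv}\{b_i\,;\ x_i\mbox{ maximal}\}.
\end{equation}
This system is autonomous, and it is invariant under scaling space and time by the same positive factor.

During the profile $(i,j)$ the velocity is $(a_j,b_i)$. By (N1) it is transversal to all the \emph{tie hyperplanes}, on which two coordinates of $x$, or two of $y$, agree. So each switching point of a regular orbit is the linear projection of the previous one, along a velocity, onto a tie hyperplane. The player who switches moves to a strictly better response against the current pure strategy of the opponent. In particular the play never steps straight back.

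It follows that a block with five or more profiles runs around a short loop, and that any three consecutive profiles of it determine the loop. Hence two legs overlap in at most two profiles, and no block contains the middle profiles of two legs. Therefore
\begin{equation}\label{eq:legs}
\mbox{the number of legs per period is at most the essential period.}
\end{equation}

\subsection{The motion in one short loop}

Let $e=(I,J)$ be a short loop, with $I=\{i,i'\}$ and $J=\{j,j'\}$. Put $u=x_i-x_{i'}$ and $v=y_j-y_{j'}$. While the play stays in $e$, the point $(u,v)$ turns around the origin with constant velocity in each quadrant. In each quadrant one of $|u|,|v|$ increases and the other decreases, so
\begin{equation}\label{eq:h}
h=|v'|\,|u|+|u'|\,|v|=|v'u-u'v|
\end{equation}
is conserved. This function is continuous across the axes, since $v'$ depends only on the sign of $u$, and $u'$ only on the sign of $v$.

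A quadrant is crossed in time $h/|u'v'|$. So one turn takes time $\tau h$, where $\tau=\tau(e)$ is the sum of the four values of $1/|u'v'|$. For $h>0$ define the \emph{phase} $\theta\in\R/\Z$ to be $0$ on a fixed half-axis and to increase at the rate $1/(\tau h)$. Then $(h,\theta)$ are locally bi-Lipschitz coordinates on the punctured plane.

By (N2) there are linear functions $\ell_J(x)$ and $\ell_I(y)$ with
$$\ell_J(a_j)=\ell_J(a_{j'})=1,\qquad \ell_I(b_i)=\ell_I(b_{i'})=1 .$$
These are clocks attached to the vertices: $\ell_I$ runs at unit speed while $A$ plays in $I$, and $\ell_J$ while $B$ plays in $J$. Let $(\bar p,\bar q)$ be the equilibrium of $e$, and put $\bar a=A\bar q$ and $\bar b=\bar pB$ in $V$. Then $u(\bar a)=0$ and $\ell_J(\bar a)=1$, so $x-\ell_J(x)\bar a$ is $u$ times a fixed vector. The same holds for $y$, and hence
\begin{equation}\label{eq:near}
x=\ell_J\,\bar a+O(h),\qquad y=\ell_I\,\bar b+O(h).
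\end{equation}

Since $\bar b\ne0$, the third column is either strictly better or strictly worse against $\bar p$ than the columns in $J$. If it is better, we say that $e$ \emph{points to} $I$. Likewise $e$ \emph{points to} $J$ if the third row is better against $\bar q$. So $e$ points to neither vertex exactly when $(\bar p,\bar q)$ is a Nash equilibrium of the game. If $e$ points to exactly one vertex, we call $e$ \emph{directed}; that vertex is its \emph{head} and the other is its \emph{tail}.

For a directed loop the quantities
$$T=\ell_{\rm tail}-\ell_{\rm head},\qquad \nu=\frac{T}{\tau h}$$
are constant while the play stays in $e$. By (\ref{eq:near}) there is $C_0$ such that all best responses lie in $e$ throughout the \emph{tube}
$$\{h>0,\ \ \ell_{\rm tail}\ge C_0h,\ \ \ell_{\rm head}\le-C_0h\}.$$
Finally, associate to each vertex a line in $V\times V$:
$$R_I=\{y=0,\ x_i=x_{i'}\},\qquad R_J=\{x=0,\ y_j=y_{j'}\}.$$

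\begin{prop}[Long legs]\label{prop:long}
Consider a leg of a regular orbit which is preceded and followed by other profiles. If its length $l$ is large enough, then its loop is directed, the orbit passes through the tube, and $l=4\nu+O(1)$. The state $(x,y)$ makes an angle $O(1/l)$ with $R_{\rm tail}$ at the start of the leg, and with $R_{\rm head}$ at its end.
\end{prop}

\begin{proof}
The leg lasts for time $l\tau h/4+O(h)$. Consider the lead of the better row in $I$ over the third row, and the corresponding lead for the columns. By (\ref{eq:near}) these are nonzero multiples of $\ell_J$ and $\ell_I$, up to $O(h)$. Both leads are nonnegative during the leg. One of them vanishes at the start and one at the end. For large $l$ the former must have positive slope and the latter negative slope.

So the loop is directed, with $\ell_{\rm tail}=O(h)$ at the start and $\ell_{\rm head}=O(h)$ at the end. The leg therefore lasts for time $T+O(h)$, which gives $l=4\nu+O(1)$. The remaining assertions follow from (\ref{eq:near}).
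\end{proof}

\subsection{Two short loops with a common vertex}\label{ss:vertex}

In a short loop $(I,J)$, player $A$ orders the rows in $I$ differently against the two columns in $J$. So a pair of rows lies in at most two short loops, and the same is true of a pair of columns. As the graph is bipartite with six vertices, it has at most one cycle, of length $4$ or $6$.

Take a vertex which lies in two short loops. Exchanging the players if necessary, assume that it is a pair of rows $I$. Rename the columns so that the loops are
$$e=(I,\{0,1\}),\qquad e'=(I,\{0,2\}).$$
Let $-$ denote the row in $I$ which $A$ prefers against column $0$, and let $+$ denote the other. Put $u=x_+-x_-$ and $v_j=y_j-y_0$ for $j=1,2$. Because $e$ and $e'$ are short loops, there are positive numbers $\alpha_j$ and $\gamma_j^\pm$ such that
\begin{equation}\label{eq:vertex}
\begin{array}{ll}
u'=-\alpha_0,\ \alpha_1,\ \alpha_2&\mbox{ when $B$ plays }0,\ 1,\ 2,\\[2pt]
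v_j'=-\gamma_j^+,\ \gamma_j^-&\mbox{ when $A$ plays }+,\ -.
\end{array}
\end{equation}
Write $y=Pb_++(t-P)b_-$, so that $t=\ell_I$. Then
\begin{equation}\label{eq:vj}
v_j=(\gamma_j^++\gamma_j^-)(\pi_jt-P),\qquad \pi_j=\frac{\gamma_j^-}{\gamma_j^++\gamma_j^-}.
\end{equation}
Here $\pi_1$ and $\pi_2$ are the weights of row $+$ in the equilibria of $e$ and $e'$, and $\pi_1\ne\pi_2$ by (N2). By (\ref{eq:vj}), $e$ points to $I$ if and only if $\pi_1<\pi_2$, and $e'$ does if and only if $\pi_2<\pi_1$. So exactly one of the two loops points to $I$. We number the columns so that it is $e$, and put
$$\kappa=\frac{\alpha_0+\alpha_2}{\alpha_0+\alpha_1}.$$
We call the vertex \emph{simple} if $B$ prefers column $2$ to column $1$ against both rows in $I$, that is, if $\gamma_2^+<\gamma_1^+$ and $\gamma_2^->\gamma_1^-$. These inequalities by themselves imply $\pi_1<\pi_2$.

\begin{prop}[Jitter cycles]\label{prop:cycle}
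The loops of a jitter cycle are directed, and they can be numbered so that the head of $e_{k-1}$ is the tail of $e_k$. The game has a unique completely mixed equilibrium $E$, and $(p,q)\mapsto(Aq,pB)$ maps $\Sigma$ affinely and bijectively onto a neighbourhood of $0$ in $V\times V$, with $E\mapsto0$.
\end{prop}

\begin{proof}
Each of the $L$ vertices has exactly one loop pointing to it, and each of the $L$ loops points to at least one vertex. This proves the first assertion.

At a row vertex let $\bar a_1$ and $\bar a_2$ be the vectors $\bar a$ of $e$ and $e'$. Both lie on the line $u=0$. The third row is worse in $\bar a_1$ and better in $\bar a_2$, so
\begin{equation}\label{eq:r}
\bar a_1=-r\,\bar a_2\qquad\mbox{for some }r>0 .
\end{equation}
Thus a combination of the three $a_j$ with positive coefficients vanishes, and by (N2) this is their only linear relation. A column vertex gives the same for the $b_i$. The remaining assertions follow.
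\end{proof}

In particular, every forward solution of (\ref{eq:pay}) comes from an orbit of (\ref{eq:fp}), once it is scaled down and started at $s=1$.

We attach the index $k$ to the quantities of the vertex between $e_{k-1}$ and $e_k$, and define
\begin{equation}\label{eq:rho}
\rho=\prod_{k=1}^L\kappa_k=\prod_{k=1}^L\frac{\Delta_k(e_k)}{\Delta_k(e_{k-1})} .
\end{equation}
Here $\Delta_k(I,J)=|a_{ij}-a_{i'j}-a_{ij'}+a_{i'j'}|$ if the $k$-th vertex is a pair of rows, and it is the same expression in $B$ otherwise.

For a pair of columns let $D_J=|\det(a_j,a_{j'})|$, computed in a fixed basis of $V$, and define $D_I$ similarly. We have $\bar a_j=(\alpha_ja_0+\alpha_0a_j)/(\alpha_0+\alpha_j)$ for $j=1,2$. Taking the determinant of (\ref{eq:r}) with $a_0$ gives $r=\kappa D_{\{0,1\}}/D_{\{0,2\}}$. The determinants cancel around the cycle, so
\begin{equation}\label{eq:prodr}
r_1\cdots r_L=\rho .
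\end{equation}

\section{The flow near a jitter cycle}\label{sec:flow}

\subsection{The passage through a vertex}

We keep the notation of Section~\ref{ss:vertex} and restrict player $A$ to the rows in $I$. This gives an autonomous system in $(u,P,t)\in\R^3$, in which $t$ serves as time. Let
$$\Lambda=\{u=0,\ \max(v_1,v_2)=0\}=\{u=0,\ P=\max(\pi_1t,\pi_2t)\}.$$

\begin{prop}\label{prop:passage}
This system defines a continuous flow on $\R^3\setminus\Lambda$, for all positive and negative time. Each orbit plays only in $e$ for $t$ sufficiently negative, and only in $e'$ for $t$ sufficiently positive.
\end{prop}

\begin{proof}
Near a point with $u\ne0$, the velocity of $y$ is constant. Near a point outside $\Lambda$ with $u=0$, all possible values of $u'$ have the same sign, so $y$ has one known velocity before this moment and another after it. In both cases $y$ crosses the tie lines transversally, and $u$ is found by integration. So outside $\Lambda$ solutions are locally unique in both time directions, with a locally bounded number of switches. Limits of solutions are solutions, so uniqueness gives continuous dependence on the starting point and on the payoffs.

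An orbit cannot reach $\Lambda\setminus\{0\}$ in either time direction. Indeed, near such a point only one of the two loops is played, and its function $h$ is conserved.

For $t\neq0$ put $U=u/|t|$ and $Z=(P-\pi t)/|t|$, where $\pi=\pi_1$ for $t<0$ and $\pi=\pi_2$ for $t>0$. For each sign of $t$ we have $u'=-w(Z)$, where $w$ is a step function equal to $\alpha_0$ for $Z>0$, and to $-\alpha_1$ or $-\alpha_2$ for $Z<0$. Let
$$\Phi(U)=\max\{(1-\pi)U,-\pi U\},\qquad H=\Phi(U)+\int_0^Zw .$$
Then $H$ is comparable to $|U|+|Z|$. Away from switching times,
$$|t|\,U'=-w(Z)-\operatorname{sgn}(t)\,U,\qquad |t|\,Z'=\Phi'(U)-\operatorname{sgn}(t)\,Z,$$
and hence
\begin{equation}\label{eq:lyap}
t\,H'=-\Phi(U)-Zw(Z)\le-cH .
\end{equation}
So $H\to\infty$ as $t\to0$. Along an orbit tending to the origin $H$ would stay bounded, because the speed is bounded. Thus no orbit reaches the origin either.

Finally, (\ref{eq:lyap}) gives $H\to0$ as $|t|\to\infty$. When $H$ is small the orbit is in a thin cone around one of the two halves of $\Lambda$. There only $e$ is played if $t<0$, and only $e'$ if $t>0$.
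\end{proof}

For very negative $t$ an orbit agrees with a motion in the loop $e$. Let $(h_1,\theta)$ be the coordinates which that motion would have at $t=0$. Each pair $(h_1,\theta)$ belongs to exactly one orbit. In the same way the behaviour for large $t$ defines coordinates $(h_2,\tilde\theta)$ with respect to $e'$. By scaling,
\begin{equation}\label{eq:scatter}
h_2=g(\theta)\,h_1,\qquad\tilde\theta=f(\theta),
\end{equation}
where $g>0$ and $f$ are continuous. By compactness and (\ref{eq:lyap}), the change from $e$ to $e'$ takes place in a window $|t|\le Ch_1$, which contains a bounded number of switches.

An orbit fails to be regular only if it meets one of the half-lines spanned by
\begin{equation}\label{eq:three}
(u,v_1,v_2)=(1,0,0),\quad(-1,0,0),\quad(0,1,1).
\end{equation}
We call the values of $\theta$ for the orbits through these three points the \emph{singular phases}.

\begin{prop}\label{prop:affine}
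The function $g$ is affine on each arc between singular phases. In particular its maximum and minimum are values of $h_2/h_1$ on orbits through the points (\ref{eq:three}). The functions $g$ and $f$ are Lipschitz. So is the time which the orbit $(1,\theta)$ spends in each column during a fixed window $|t|\le C$.
\end{prop}

\begin{proof}
Lift the arc to an interval of $\R$, and fix a large integer $m$. The orbit $(1,\theta)$ has phase $0$ at the time $-(\theta+m)\tau(e)$, at a point which is affine in $\theta$. On the interval the orbits are regular, so the subsequent play is constant. Hence all later switching points and times are affine in $\theta$. It follows that $g$ and $gf$ are affine, and that the times spent in the columns are piecewise affine with finitely many pieces. All the functions in the statement are continuous on the circle, so they are Lipschitz.
\end{proof}

\subsection{The range of $g$}

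Let $\omega(e)=\alpha_0\alpha_1\gamma_1^+\gamma_1^-$ be the product of the four payoff gains around $e$. It depends only on the loop.

\begin{prop}\label{prop:range}
\begin{itemize}
\item[(i)] At a simple vertex the values of $g$ at the singular phases are $\gamma_2^+/\gamma_1^+$, $\gamma_2^-/\gamma_1^-$ and $\alpha_2/\alpha_1$. Moreover $\min g<\kappa<\max g$.
\item[(ii)] If the difference of the two rows of $A$ in $I$ is not a multiple in $V$ of $b_+$ or of $b_-$, then $g$ is not constant.
\item[(iii)] If $g$ is not constant, then $\displaystyle \min g^2<\frac{\omega(e')}{\kappa\,\omega(e)}<\max g^2$.
\end{itemize}
\end{prop}

\begin{proof}
(i) At a simple vertex $v_2-v_1$ is strictly increasing. Before it vanishes the play is in $e$, and afterwards it is in $e'$. So $h_1$ and $h_2$ can both be evaluated by (\ref{eq:h}) at the points (\ref{eq:three}), which gives the three values. The first is less than $1$ and the second is greater than $1$. The number $\kappa$ equals $1$ if $\alpha_1=\alpha_2$, and otherwise it lies strictly between $1$ and $\alpha_2/\alpha_1$.

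(ii) Regard $h_1$ and $h_2$ as continuous first integrals on $\R^3\setminus\Lambda$, and suppose that they are proportional. The orbits through $(\pm1,0,0)$ meet $y=0$ only at $t=0$, and they are not positive multiples of each other. So at most one of them meets the third half-line. Choose $z=(\pm1,0,0)$ whose orbit is regular except at $z$.

Near $z$ player $A$ uses a fixed row $i$, and orbits cross the three sectors $\{y_j\mbox{ maximal}\}$ in increasing order of $b_{ij}$. All nearby points of the first sector have the same past play, and so do all nearby points of the second. All nearby points of the third have the same future play. Hence, near $z$, the function $h_1$ is linear on each of the first two sectors, and $h_2$ is linear on the third.

So $h_1$ is given by a linear function $F_j$ on the $j$-th sector. By continuity $F_j-F_{j'}$ is a multiple of $y_j-y_{j'}$. The three multiples are equal, as one sees by adding the three differences. Thus
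$$F_j=\xi u+\xi'y_j+F(y),$$
where $F$ is a linear function on $\R^3$ which does not depend on $j$. We have $\xi\ne0$ because $h_1(z)>0$. Since $h_1$ is conserved,
$$\xi(a_{+j}-a_{-j})+\xi'b_{ij}\quad\mbox{does not depend on }j.$$
This contradicts the hypothesis.

(iii) The flow between two planes $t=\mbox{const}$ preserves the area $du\,dP$. Indeed, $u'$ depends only on $(P,t)$ and $P'$ only on $u$. So along regular orbits the flow is locally a composition of shears, and the other orbits form a null set.

By (\ref{eq:h}) and (\ref{eq:vj}), the quadrilateral $\{h_j\le1\}$ in a distant plane has area
$$S_j=\frac12\Big(\frac1{\gamma_j^+}+\frac1{\gamma_j^-}\Big)\Big(\frac1{\alpha_0}+\frac1{\alpha_j}\Big)\frac1{\gamma_j^++\gamma_j^-}=\frac{\alpha_0+\alpha_j}{2\alpha_0\alpha_j\gamma_j^+\gamma_j^-}.$$
The image of $\{h_1\le1\}$ lies between $\{h_2\le\min g\}$ and $\{h_2\le\max g\}$, and it differs from each by a set with interior. So $S_2\min g^2<S_1<S_2\max g^2$.
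\end{proof}

\subsection{An exact formula for the transition maps}

Now return to a $3\times3$ game with a jitter cycle. For an orbit in the tube of $e_k$, write $h_k,T_k,\nu_k$ for its conserved quantities; from here on the subscript of $h$ is the index of the loop, unless we are discussing a single vertex. Let $\theta_{k+1}$ be the phase which the motion in $e_k$ would have at $\ell_{\rm head}=0$. Define
\begin{equation}\label{eq:lambda}
G_k=\frac{r_k\,\tau(e_{k-1})}{\tau(e_k)\,g_k},\qquad\lambda_k=\min G_k,\qquad\mu_k=\max G_k .
\end{equation}
By (\ref{eq:prodr}),
\begin{equation}\label{eq:lm}
\lambda=\frac{\rho}{\prod_k\max g_k},\qquad\mu=\frac{\rho}{\prod_k\min g_k}.
\end{equation}
The extreme values of $g_k$ are found by following the points (\ref{eq:three}) for a time which is locally bounded in the payoffs. So $\lambda_k$ and $\mu_k$ depend continuously on the payoffs, and having a balanced jitter cycle is an open condition.

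\begin{prop}\label{prop:map}
There are $\nu^*$ and Lipschitz functions $\psi_k$ with the following property. An orbit in the tube of $e_{k-1}$ with $\nu_{k-1}\ge\nu^*$ enters the tube of $e_k$ within a bounded number of switches of leaving the first tube, and
\begin{equation}\label{eq:map}
\nu_k=G_k(\theta_k)\,\nu_{k-1}+\psi_k(\theta_k),\qquad\theta_{k+1}=f_k(\theta_k)+\nu_k\pmod 1 .
\end{equation}
Moreover $T_k/T_{k-1}=r_k+O(1/\nu_{k-1})$. The passage is regular unless $\theta_k$ is a singular phase.
\end{prop}

\begin{proof}
Suppose that the vertex is a pair of rows $I$, and write $h=h_{k-1}$. When the orbit leaves the tube we have $t=-C_0h$, and by (\ref{eq:near}) the third row is behind by at least $cT_{k-1}-Ch$. If $\nu_{k-1}$ is large, this row cannot catch up in time $O(h)$. So throughout the window $|t|\le Ch$ the motion is that of Proposition~\ref{prop:passage}, and $h_k=g_k(\theta_k)h$. We take the window so large that it starts in the first tube and ends with $t\ge C_0h_k$.

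At the start of the window, $x-T_{k-1}\bar a_1$ is $h$ times a Lipschitz function of $\theta_k$. The change in $x$ during the window is determined by the times spent in the three columns, so by Proposition~\ref{prop:affine} the same is true at the end. Apply the clock of the head of $e_k$, which by (\ref{eq:r}) takes the value $-r_k$ on $\bar a_1$. This gives
$$T_k=r_kT_{k-1}+h\,\phi_k(\theta_k)$$
with $\phi_k$ Lipschitz. In particular the orbit is now in the tube of $e_k$. Dividing by $\tau(e_k)h_k$ gives the first formula in (\ref{eq:map}). The motion in $e_k$ has phase $f_k(\theta_k)$ at $\ell_{\rm tail}=0$, and reaches $\ell_{\rm head}=0$ a time $T_k$ later. This gives the second formula.
\end{proof}

We take $K$ to exceed by $10$ the number of switches in a passage between tubes, and then increase $\nu^*$ if necessary. For a regular orbit, successive visits to the tubes then lie in consecutive legs, with fewer than $K$ profiles between them. At a simple vertex there is no profile between the two legs, by the proof of Proposition~\ref{prop:range}(i).

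Propositions~\ref{prop:long} and \ref{prop:map} show that a sufficiently long leg in $e_{k-1}$, of length $l$, which does not begin the play is followed by a leg in $e_k$ whose length $l'$ satisfies
\begin{equation}\label{eq:next}
\lambda_kl-C\le l'\le\mu_kl+C .
\end{equation}
This holds whether or not the cycle is balanced, and it is the second assertion of Theorem~\ref{thm:dither}.

\subsection{Consequences for the original flow in $\Sigma$}

\begin{cor}\label{cor:orig}
Consider an orbit which obeys (\ref{eq:map}) for all $k\ge1$, with $\inf\nu_k$ sufficiently large.
\begin{itemize}
\item If $\rho<1$, it reaches $E$ in finite time.
\item If $\rho>1$, it does not converge to $E$. If in addition it is regular and $(\theta_{k+1},\nu_k)$ is periodic, then its play is that of a periodic orbit of (\ref{eq:fp}).
\end{itemize}
\end{cor}

\begin{proof}
By (\ref{eq:prodr}) the ratio $T_{k+L}/T_k$ is uniformly close to $\rho$. Both the duration of the $k$-th leg and the size of $(x,y)$ along it are comparable to $T_k$. If $\rho<1$, then $\sum T_k<\infty$, and so $(x,y)$ reaches $0$ in finite time. If $\rho>1$, then $s=O(T_k)$ on the $k$-th leg for large $k$, and so $(x,y)/s$ stays away from $0$.

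In the periodic case $z=(x,y)$ satisfies $z(s_1)=Rz(s_0)$ for some $s_1>s_0$ and $R>1$. Shift time so that $s_1=Rs_0$. By scaling and uniqueness, $z(Rs)=Rz(s)$ for $s\ge s_0$. So $z(s)/s$ corresponds to a solution of (\ref{eq:fp}) in the affine hull of $\Sigma$ which is periodic in $\log s$. Each coordinate of $s(p,q)$ is nondecreasing, so by periodicity none is negative. Hence this solution lies in $\Sigma$.
\end{proof}

\section{Proof of Theorems~\ref{thm:dither}, \ref{thm:count} and \ref{thm:dim}}\label{sec:dyn}

In this section the jitter cycle is balanced. Since $\lambda<1<\mu$, we can fix positive numbers $\zeta_k^*$, of period $L$ in $k$, with $\zeta^*_k/\zeta^*_{k-1}\in(\lambda_k,\mu_k)$. In particular $\Omega_n\neq\emptyset$.

\subsection{The dynamics of the transition maps}

The function $g_k$ is not constant and has at most three affine pieces. So $G_k^{-1}(\lambda_k,\mu_k)$ consists of two disjoint open arcs $U_k^+$ and $U_k^-$. Each is mapped onto $(\lambda_k,\mu_k)$ by a homeomorphism with Lipschitz inverse. At least one of them, say $U_k^+$, contains no singular phase.

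Identify these arcs with intervals in $\R$, and fix real lifts of $f_k$ on their closures. Suppose that a solution of (\ref{eq:map}) has $\theta_k\in U_k^{\eta_k}$ for all $k\ge1$, where $\eta_k\in\{+,-\}$. Then
\begin{equation}\label{eq:code}
\nu_k=m_k+\theta_{k+1}-f_k(\theta_k)
\end{equation}
for some integers $m_k$, and $|\nu_k-m_k|\le C_1$ for a fixed $C_1$. We call $(m_k,\eta_k)_{k\ge1}$ the \emph{code} of the solution.

\begin{prop}[Codes are realised]\label{prop:code}
Let $W_k\subset(\lambda_k,\mu_k)$ be compact. There is $m^*$ with the following property. Take any signs $\eta_k$, and any integers $m_0,m_1,\ldots\ge m^*$ with $m_k/m_{k-1}\in W_k$. Then for each $\nu_0\in[m_0-C_1,m_0+C_1]$ there is exactly one solution of (\ref{eq:map}) with this code. It depends continuously on $\nu_0$, and
\begin{equation}\label{eq:ratio}
G_k(\theta_k)=m_k/m_{k-1}+O(1/m_{k-1}).
\end{equation}
If the data have period $nL$, then so does the solution for some $\nu_0$.
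\end{prop}

\begin{proof}
Give the product of the closures of the $U_k^{\eta_k}$ the supremum metric. For a point $(\theta_k)_{k\ge1}$ of this space define $\nu_k$ by (\ref{eq:code}), and put
$$\hat\theta_k=\big(G_k|U_k^{\eta_k}\big)^{-1}\Big(\frac{\nu_k-\psi_k(\theta_k)}{\nu_{k-1}}\Big).$$
The fraction is $m_k/m_{k-1}+O(1/m_{k-1})$, so it lies in $(\lambda_k,\mu_k)$ when $m^*$ is large. As a function of $(\theta_{k-1},\theta_k,\theta_{k+1})$ and $\nu_0$ it has Lipschitz constant $O(1/m^*)$. So $\theta\mapsto\hat\theta$ is a contraction, which depends continuously on $\nu_0$. Its fixed points are exactly the required solutions. For periodic data, apply the same argument with indices modulo $nL$, and with $\nu_0$ also given by (\ref{eq:code}).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dither}]
Enlarge the $W_k$ slightly, and apply Proposition~\ref{prop:code} with $m_k=\lfloor l_k/4\rfloor$ and all $\eta_k=+$. The resulting orbit avoids the singular phases, so it is regular. By Proposition~\ref{prop:long} its $k$-th leg has length $4\nu_k+O(1)=l_k+O(1)$. The second assertion is (\ref{eq:next}).
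\end{proof}

\subsection{Counting cyclic plays}

\begin{proof}[Proof of Theorem~\ref{thm:count}]
Here constants may depend on $n$. By a \emph{marked play} we mean a cyclic play which follows the cycle and repeats after $d$ legs, started at a leg in $e_0$. Its \emph{length} is the number of steps taken by this repetition. If its legs have lengths $l_0,\dots,l_{d-1}$, then its length is $\sum l_k+O(1)$. Only boundedly many marked plays have a given vector $(l_k)$, since the remaining data are the first profiles of the legs and the short strings which join them.

Fix $\epsilon>0$. Call a vector $(\zeta_k)_{k\in\Z/d\Z}$ \emph{good} if every $\zeta_k\ge\epsilon N$ and every ratio $\zeta_k/\zeta_{k-1}$ is at distance at least $\epsilon$ from the values of $G_k$ at the singular phases. These values include $\lambda_k$ and $\mu_k$. For large $N$, only $O(\epsilon N^d)$ positive integer vectors with sum at most $N+O(1)$ are not good. A marked play is good if $(l_k)$ is good. A code of period $d$ is good if $(4m_k)$ is good and $m_k/m_{k-1}\in(\lambda_k,\mu_k)$ for all $k$. Let $N$ be large, depending on $\epsilon$.

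\emph{A good marked play determines a periodic code.} Let $Q$ be the set of states, at the switch which starts the first leg, whose forward orbits are regular and have this play. The switching points depend linearly on the initial state, and the conditions on them are linear equations and inequalities. So $Q$ is convex.

For an orbit starting in $Q$, Propositions~\ref{prop:long} and \ref{prop:map} give $G_k(\theta_k)=l_k/l_{k-1}+O(1/(\epsilon N))$. Hence $\theta_k\in U_k^+\cup U_k^-$, and the code is defined. Each of its terms is locally constant on $Q$, and therefore constant. Following an orbit through $d$ legs maps $Q$ into itself and shifts the code by $d$. So the code has period $d$. It satisfies $4m_k=l_k+O(1)$.

\emph{A good code determines a marked play.} Proposition~\ref{prop:code} gives a family of orbits with this code, parametrised by an interval of values of $\nu_0$. By (\ref{eq:ratio}) they all avoid the singular phases. So any finite part of their play, from the leg in $e_1$ onwards, is locally constant in $\nu_0$, and hence constant. One member of the family is a periodic solution of (\ref{eq:map}), so this common play repeats after $d$ legs. Any orbit with the given code belongs to the family, up to scaling, after its first $d$ legs are discarded. So the code determines the marked play.

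These two constructions are inverse to each other wherever both apply. Each sends objects which are good for $\epsilon$ to objects which are good for $\epsilon/2$, so both are injective. There are $2^d$ choices of signs, and $(\operatorname{vol}\Omega_n+o(1))(N/4)^d$ integer vectors $m$ with $4m\in N\Omega_n$. Letting $N\to\infty$ and then $\epsilon\to0$, we find that the number of marked plays of length at most $N$ is asymptotic to $\operatorname{vol}\Omega_n\,(N/2)^d$.

Only $O(N^{d/2})$ of these repeat after fewer than $d$ legs. Each of the remaining cyclic plays can be marked in exactly $n$ ways. This proves the theorem.
\end{proof}

The proof also shows that all but $o(N^d)$ of these cyclic plays come from periodic solutions of (\ref{eq:map}) with all $\nu_k$ large. Taking $n=1$ gives infinitely many cyclic plays of essential period at most $KL$. Hence:

\begin{cor}\label{cor:abund}
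A game with a balanced jitter cycle has an abundance of periodic play.
\end{cor}

\subsection{Hausdorff dimension}

\begin{proof}[Proof of Theorem~\ref{thm:dim}]
Fix a small $\delta>0$ and an integer $b\ge2C_1+1$. For large $M$, consider the codes in which all $\eta_k=+$ and each $m_k$ is a multiple of $b$ in $[M\zeta_k^*,(1+\delta)M\zeta_k^*]$. There are at least $cM$ choices for each $m_k$, and Proposition~\ref{prop:code} applies to all these codes. Fix $m_0$. For $|\nu_0-m_0|\le C_1$, let $\Theta(\nu_0)$ be the set of the resulting values of $\theta_1$.

On the region $0\le\nu\le CM$ which contains these solutions, the maps (\ref{eq:map}) have Lipschitz constant at most $C'M$. If two codes differ at the index $k$, then the values of $\nu_k$ differ by at least $1$. So points of $\Theta(\nu_0)$ at distance less than $(C'M)^{-k}$ have the same $m_1,\dots,m_k$. For the uniform product measure on codes, a set of diameter less than $(C'M)^{-k}$ therefore corresponds to measure at most $(cM)^{-k}$. Applying this to the sets in a cover shows that $\Theta(\nu_0)$ has positive Hausdorff measure in the dimension
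$$\chi_M=\frac{\log(cM)}{\log(C'M)},$$
and $\chi_M\to1$ as $M\to\infty$.

The quantities $(\theta_1,\nu_0,T_0,\ell_{\rm head})$ are locally bi-Lipschitz coordinates in the tube of $e_0$. Let the last three range over a small box, chosen so that the corresponding points come from $\Sigma$ at $s=1$. Let $X_M\subset\Sigma$ be the set of these points with $\theta_1\in\Theta(\nu_0)$. For a Lipschitz map $F\colon Y\to\R^3$ and $\chi\in[0,1]$ one has
$$\int^*\mathcal H^\chi\big(F^{-1}(w)\big)\,dw\le C\,\mathcal H^{\chi+3}(Y)$$
for every $Y\subset\R^4$; see \cite[Theorem 7.7]{Mattila}. Taking for $F$ the last three coordinates gives $\dim X_M\ge3+\chi_M$. The union $X$ of the sets $X_M$, over all large integers $M$, has dimension $4$. The last two assertions follow from Corollary~\ref{cor:orig}.
\end{proof}

\section{Proof of Theorem~\ref{thm:order}}

\begin{prop}\label{prop:hex}
A cyclically ordered game has a balanced jitter cycle of length $6$, all of whose vertices are simple. Conversely, a game whose short loops form a cycle of length $6$ is cyclically ordered after renumbering the strategies.
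\end{prop}

\begin{proof}
By (\ref{eq:order}), both
$$(1,1)\to(1,2)\to(2,2)\to(2,1)\to(1,1)$$
and
$$(1,2)\to(2,2)\to(2,3)\to(1,3)\to(1,2)$$
are cycles of improvements. Shifting the indices gives a hexagon of short loops
$$\dots,\ (\{3,1\},\{1,2\}),\ (\{1,2\},\{1,2\}),\ (\{1,2\},\{2,3\}),\ \dots$$
Against both columns $1$ and $2$, player $A$ prefers row $2$ to row $3$. Against both rows $1$ and $2$, player $B$ prefers column $3$ to column $1$. So every vertex is simple, and each loop points to the vertex which it shares with the next. Thus the hexagon is a jitter cycle.

By Proposition~\ref{prop:range}(i) we have $\min g_k<\kappa_k<\max g_k$ for each $k$. Multiplying these inequalities and using (\ref{eq:rho}) and (\ref{eq:lm}), we see that the cycle is balanced.

Conversely, suppose that the short loops form a hexagon. For a pair of rows $I$, let $j(I)$ be the column common to its two loops. By (\ref{eq:vertex}) it is the best column against one row of $I$ and the worst against the other. The only pair of columns not joined to $I$ is the complement of $j(I)$. In a hexagon these three pairs are different, so $I\mapsto j(I)$ is a bijection.

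Hence each column is worst against exactly one row, and best against exactly one other row. We can therefore number the strategies so that against row $i$ column $i$ is worst and column $i+1$ is best. Then $j(\{i,i+1\})=i+1$. By (\ref{eq:vertex}), player $A$ prefers row $i+1$ to row $i$ against column $i+1$, and row $i$ to row $i+1$ against the other two columns. These are the inequalities (\ref{eq:order}).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:order}]
All short loops lie on the hexagon, since no vertex lies in three of them. Take a cyclic play with essential period $d$ and very large period. It has a very long leg. By (\ref{eq:next}) the next $d$ legs are also long and lie in successive loops. As the vertices are simple, there are no profiles between these legs. By (\ref{eq:legs}) they cover a whole period. So the play follows the cycle, and $d$ equals the number of legs per period, which is a multiple of $6$.

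In the same way, a cyclic play of large period which follows the cycle with $6n$ legs per period has essential period $6n$. So $\Pi(6n,N)$ differs by a bounded amount from the number in Theorem~\ref{thm:count}, and $c_n=2^{-6n}\operatorname{vol}\Omega_n/n$. The last two assertions follow from Corollary~\ref{cor:orig} and the remark after the proof of Theorem~\ref{thm:count}.
\end{proof}

\section{Proof of Theorems~\ref{thm:class} and \ref{thm:zero}}

Call a game \emph{generic} if its $18$ payoffs are algebraically independent over $\Q$. Call a game with $B=-A$ a \emph{generic zero-sum game} if the nine entries of $A$ are algebraically independent. In each class almost every game is generic, and generic games are nondegenerate.

A rational identity over $\Q$ which holds for one generic game holds for every game of the same class at which its denominators do not vanish. We shall substitute the \emph{test game}
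$$a_{ij}=i-j,\qquad b_{ij}=j-i .$$
It is zero-sum and satisfies (N1), though not (N2). All nine of its velocities $(a_j,b_i)$ are equal to
$$\mathbf v=((1,2,3),(1,2,3))\in V\times V .$$
The projection along a velocity onto a tie hyperplane is rational in the payoffs, and its denominator is one of the differences in (N1). So every composition of such projections is defined for the test game. There it moves each point by a multiple of $\mathbf v$.

\subsection{Abundance requires a jitter cycle}

\begin{prop}[No accidental connections]\label{prop:noconn}
Take a generic game or a generic zero-sum game, and let $\mathcal M$ be a finite composition of projections along velocities onto tie hyperplanes. If $w,w'$ are vertices with $\mathcal M(R_w)\subset R_{w'}$, then $w=w'$.
\end{prop}

\begin{proof}
Let $z$ be an integer vector spanning $R_w$. The relation $\mathcal Mz\in R_{w'}$ consists of rational identities, so it also holds for the test game. Thus $z+\xi\mathbf v\in R_{w'}$ for some $\xi\in\R$. Every vector in $R_w+R_{w'}$ lies on a tie hyperplane, and $\mathbf v$ does not. So $\xi=0$ and $z\in R_{w'}$, which means that $w=w'$.
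\end{proof}

\begin{prop}\label{prop:nec}
If a generic game, or a generic zero-sum game, has an abundance of periodic play, then it has a jitter cycle with $\lambda\le1\le\mu$.
\end{prop}

\begin{proof}
Take a sequence of distinct cyclic plays with essential period $d$. Their periods tend to infinity. By (\ref{eq:legs}) each has at most $d$ legs per period, and at most $dK$ profiles per period lie outside the legs. Pass to a subsequence in which the number of legs and their loops are fixed, and in which the length of each leg is constant or tends to infinity. At least one leg diverges. We may also assume that the strings between consecutive diverging legs, or their overlaps, are fixed.

The state at the start of a diverging leg is then the image of the state at the end of the previous diverging leg under a fixed composition $\mathcal M$ of projections. (If the legs overlap, we project backwards in time.) This map is a linear isomorphism between two tie hyperplanes. By Proposition~\ref{prop:long} both loops are directed, and in the limit $\mathcal M$ maps the line $R_{\rm head}$ of the first onto the line $R_{\rm tail}$ of the second. By Proposition~\ref{prop:noconn} these two vertices coincide.

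So the loops of the diverging legs form a closed directed walk. As each vertex lies in at most two loops, this walk goes some number $n$ of times around a cycle. Its loops are directed, so it is a jitter cycle. By (\ref{eq:next}) all legs diverge, and the ratios of consecutive lengths lie in $[\lambda_k-o(1),\mu_k+o(1)]$. The product of these ratios over a period is $1$. Hence $\lambda^n\le1\le\mu^n$.
\end{proof}

\begin{prop}\label{prop:strict}
For a jitter cycle of a generic game we have $\lambda\ne1$, $\mu\ne1$, and $\lambda_k<\mu_k$ for all $k$.
\end{prop}

\begin{proof}
The last assertion follows from Proposition~\ref{prop:range}(ii).

At a given vertex, an extreme value of $g$ equals $h_2/h_1$ on the orbit through a point $z$ in (\ref{eq:three}). To compute $h_j$, one applies finitely many projections to $z$, and then one of the linear forms $\pm(v_j'u-u'v_j)$ from (\ref{eq:h}). Substitute the test game in this formula. The projections now move $z$ along the common velocity, and the form vanishes on that velocity. So the result is the value of the form at $z$. This is nonzero, because exactly one of $u$ and $v_j$ is nonzero at $z$.

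It follows that $\prod\max g_k=F_1/F_2$, where $F_1$ and $F_2$ are integer polynomials in the payoffs which do not vanish at the test game. Suppose that $\lambda=1$. By (\ref{eq:rho}) and (\ref{eq:lm}), we then have the polynomial identity
$$F_2\prod_k\Delta_k(e_k)=F_1\prod_k\Delta_k(e_{k-1}),$$
where each $\Delta$ is read as a linear form with the appropriate sign. Each loop contributes one form in the entries of $A$ and one in the entries of $B$, so no two of these $2L$ forms are proportional. Hence $\Delta_1(e_1)$ divides $F_1$. But $\Delta_1(e_1)$ vanishes at the test game, which is a contradiction. The same argument with $\min g_k$ shows that $\mu\ne1$.
\end{proof}

Propositions~\ref{prop:nec} and \ref{prop:strict} give (a)$\Rightarrow$(b)$\Rightarrow$(c) in Theorem~\ref{thm:class}, and Corollary~\ref{cor:abund} gives (c)$\Rightarrow$(a). The assertion about cycles of length $6$ is Proposition~\ref{prop:hex}. Cycles of length $4$ are treated in Section~\ref{ss:four}.

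\subsection{Zero-sum games}

\begin{proof}[Proof of Theorem~\ref{thm:zero}]
For a generic zero-sum game the two conditions are necessary, by Propositions~\ref{prop:nec} and \ref{prop:cycle}.

Now take a nondegenerate zero-sum game with a completely mixed equilibrium $(p^*,q^*)$ and a cycle of short loops. If $(p,q)$ is any equilibrium, then so is $(p^*,q)$, and hence $Aq=0$ in $V$. By (N2), $q$ is completely mixed. So the cycle is a jitter cycle.

Since $B=-A$, the two numbers $\Delta$ of each loop are equal, and (\ref{eq:rho}) gives $\rho=1$. At a row vertex the difference of the two rows of $A$ is $b_--b_+$, which by (N2) is not a multiple of $b_+$ or $b_-$. Column vertices are treated in the same way. So no $g_k$ is constant, by Proposition~\ref{prop:range}(ii). When we multiply the inequalities of Proposition~\ref{prop:range}(iii) around the cycle, the factors $\omega$ cancel, and we get
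$$\prod\min g_k<\rho^{-1/2}=1<\prod\max g_k .$$
By (\ref{eq:lm}) the cycle is balanced, and Corollary~\ref{cor:abund} applies.
\end{proof}

\subsection{Two cycles of length four}\label{ss:four}

In both of the following games, the subgames $(\{1,i\},\{1,j\})$ with $i,j\in\{2,3\}$ are short loops. The first is the zero-sum game with
$$A=\begin{pmatrix}-3&2&3\\2&1&-1\\3&-1&1\end{pmatrix}.$$
It is nondegenerate, and $p=q=(10,14,9)/33$ is an equilibrium. By Theorem~\ref{thm:zero} it has a balanced jitter cycle. So all nearby games, zero-sum or not, have an abundance of periodic play.

The second is the nondegenerate game
$$A=\begin{pmatrix}0&0&0\\2&-7&-7\\1&-12&-3\end{pmatrix},\qquad B=\begin{pmatrix}0&-3&-1\\0&2&1\\0&4&1\end{pmatrix}.$$
It has no other short loops. Order the four loops as
$$(\{1,2\},\{1,2\}),\ (\{1,2\},\{1,3\}),\ (\{1,3\},\{1,3\}),\ (\{1,3\},\{1,2\}).$$
The data (\ref{eq:vertex}) at the vertices are as follows. In each line $\pi_1<\pi_2$, so this is a jitter cycle.
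$$\begin{array}{l|c|c|c|c|c}
\mbox{vertex}&(\alpha_0,\alpha_1,\alpha_2)&(\gamma_1^+,\gamma_1^-)&(\gamma_2^+,\gamma_2^-)&\kappa&\max g\\ \hline
\mbox{rows }1,2&(2,7,7)&(3,2)&(1,1)&1&1/2\\
\mbox{columns }1,3&(1,1,1)&(7,2)&(3,1)&1&1/2\\
\mbox{rows }1,3&(1,3,12)&(1,1)&(3,4)&13/4&4\\
\mbox{columns }1,2&(3,4,2)&(12,1)&(7,2)&5/7&2
\end{array}$$
Let us check the last column. The fourth vertex is simple, so Proposition~\ref{prop:range}(i) applies.

At the first two vertices $\alpha_1=\alpha_2$, so $u'$ depends only on the sign of $\max(v_1,v_2)$. Multiplying both $\gamma_2^\pm$ by a positive factor then leaves the flow in $(u,P,t)$ unchanged, and multiplies $g$ by that factor. A suitable factor makes the vertex simple. Hence $\max g=\gamma_2^-/\gamma_1^-$.

At the third vertex $P=v_2-4v_1$, and $P$ is nondecreasing in time. We use the local names $0,1,2$ for the columns. Column $1$ is never played when $P>0$. A motion in the incoming loop has $v_1\le h_1/3$, so it has $v_2<v_1$ whenever $P<-h_1$. These two remarks tell us when to stop following the orbits through the points (\ref{eq:three}).
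\begin{itemize}
\item The orbit through $(1,0,0)$ has $h_2=3$. Backwards it passes through $(0,\frac1{12},\frac14)$ and $(-\frac23,\frac1{36},\frac1{36})$, and before that it plays only in the incoming loop. So $h_1=3/4$.
\item The orbit through $(-1,0,0)$ changes loop at this point. So $h_1=1$ and $h_2=4$.
\item The orbit through $(0,1,1)$ has $h_1=3$. It moves to $(3,0,-2)$, and from then on it plays only in the outgoing loop. So $h_2=11$.
\end{itemize}
The three values of $g$ are $4$, $4$ and $11/3$.

Thus $\rho=65/28$ and $\prod\max g_k=2$, so that $\lambda=65/56>1$. In every nearby game we still have $\lambda>1$, and all short loops lie on the cycle. By (\ref{eq:next}) a sufficiently long leg is followed by legs whose lengths tend to infinity. So the legs of cyclic plays have bounded length, and there is no abundance of periodic play. This completes the proof of Theorem~\ref{thm:class}.

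\section{Conclusion}

For almost every $3\times3$ game, a cycle of matching pennies subgames is the only way to obtain infinitely many cyclic plays of the same essential period. A cycle of length six always produces them, whatever the sizes of the payoffs, and so does any jitter cycle of a zero-sum game. For a cycle of length four the answer depends on the payoffs through $\lambda$ and $\mu$. When the cycle is balanced, we have the possible dithering times, the asymptotic number of cyclic plays and the dimension of the dithering set.

We have not classified the exceptional null set of games, in which different vertices may be connected by accident, or $\lambda$ or $\mu$ may equal $1$. Our results also say nothing about Lebesgue typical starting points, for which \cite{vSS} reports numerical evidence of chaos.

\end{document}
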